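# The Complexity Coefficient of Monte Carlo Likelihood Estimation for Binary Gibbs Random Fields of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an absolute constant factor, the exponential rate at which likelihood estimation becomes hard below the critical temperature. We consider binary Gibbs random fields with pair interactions of either sign and strength at most $1/T$, arbitrary external fields, and at most $\Delta\ge3$ neighbors per site. The sites are given in an order in which at most $k$ interactions cross any cut. Let $\theta=\tanh(1/T)$, and let $m$ be the spontaneous magnetization at the root of the $(\Delta-1)$-ary tree. We show that the infimum $D$ of the rates $c$ for which the partition function can be estimated in time $e^{ck}$, up to polynomial factors, satisfies
$$\ln(1+\theta m^2)\;\le\; D\;\le\;\min\{\ln(1+\theta m),\ 140\,\theta m^2\}.$$
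The upper bounds are unconditional and need no Gibbs samples. The lower bound assumes the randomized Strong Exponential Time Hypothesis. Under this hypothesis, $D$ vanishes linearly at the critical temperature of the tree. The upper bounds apply to fully observed images and to images with pixelwise noise. The lower bound uses graphs that are not lattices.

## 1. Introduction

The likelihood of a Gibbs random field (GRF) cannot be evaluated without its partition function. Potamianos and Goutsias [1] divided Monte Carlo estimators of this function into two classes. *Algorithms [A]* sample from one distribution, such as a Markov mesh, and have an exponential cost, measured by a temperature dependent *complexity coefficient*. *Algorithms [B]* have polynomial cost, provided that Gibbs samples at many temperatures are supplied. This leaves a basic question open: if no samples are supplied, what is the smallest complexity coefficient that any algorithm can have at temperature $T$?

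For binary pair interactions on graphs of degree at most $\Delta$, the onset of hardness is known. Estimation takes polynomial time if $(\Delta-1)\tanh(1/T)<1$ [2], [3], and is NP-hard if $(\Delta-1)\tanh(1/T)>1$ [5], [6], following Sly's work on the hard-core model [4]. Ju, Liu and Yin [7] have recently studied finer running time bounds near the hard-core threshold.

The natural unit for the exponent is the width $k$ of a scan through the sites, which for an image is proportional to its side. The transfer matrix computes the partition function in about $2^k$ steps. For exact computation on general graphs, the base 2 is conditionally optimal [8]. The Gibbs sampler mixes in $e^{O(k/T)}$ steps, up to polynomial factors [9]. Neither bound detects the threshold, and we know of no earlier determination of the rate per unit width near it.

We show that this rate is of order $\theta m^2$, at all temperatures and degrees, assuming the randomized Strong Exponential Time Hypothesis for the lower bound. The ratio of our upper and lower bounds is also at most $1/m$, so that they nearly coincide away from the threshold.

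Section 2 fixes notation. Section 3 gives two algorithms, which we call *Algorithms [C]*. The first combines Weitz's recursion [2] with ideas from sensitivity sampling [10] and hashing-based kernel estimation [11]. The second is a particle method with look-ahead, a known scheme [12], for which we supply the look-ahead function and the analysis. Section 4 proves the lower bound. It starts from the gadgets of Sly and Sun [5], repeats clause tests as in [13], and stores information in blocks of edges, as is done for graph homomorphisms in [14]. Section 5 compares the bounds, and Section 6 concludes.

## 2. Partition Function, Likelihood, and Complexity Coefficient

Fix $\Delta=d+1\ge3$ and a rational number $\theta=\tanh(1/T)\in(0,1)$. Consider a simple graph on the sites $1,\dots,n$, with degrees at most $\Delta$. For $\mathbf x\in\{-1,1\}^n$, let
$$A(\mathbf x)=\prod_v e^{\phi_vx_v}\prod_{e=uv}(1+\theta_ex_ux_v),\qquad Z=\sum_{\mathbf x}A(\mathbf x),\qquad \pi(\mathbf x)=\frac{A(\mathbf x)}Z. \tag{1}$$
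The *fields* $\phi_v$ are arbitrary, and the *couplings* satisfy $|\theta_e|\le\theta$. Let $E_t$ be the set of edges $uv$ with $u\le t<v$. The *width* of the ordering is $k=\max_t|E_t|$.

A full observation $\mathbf x$ has likelihood $A(\mathbf x)/Z$. Suppose instead that each site is observed through an independent channel with positive transition probabilities. The likelihood is then a known multiple of $\bar Z/Z$, where $\bar Z$ has the form (1) with different fields [1]. In both cases it suffices to produce estimates $\hat Z$ such that
$$\Pr\big[\,|\hat Z/Z-1|\le\varepsilon\,\big]\ge1-\xi,\qquad 0<\varepsilon,\xi<1. \tag{2}$$

The *complexity coefficient* $D=D(\Delta,T)$ is the infimum of all $c\ge0$ such that some randomized algorithm achieves (2), for every model (1), in expected time $e^{ck}\,\mathrm{poly}$. Here "poly" is a polynomial in the input length, $1/\varepsilon$ and $1/\xi$, which may depend on $\Delta$, $T$ and $c$. We describe the algorithms in real arithmetic. Polynomially many digits suffice, since weights are never subtracted.

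We write
$$\delta=d\theta-1,\qquad F(c,h)=\operatorname{artanh}(c\tanh h),$$
and let $m$ be the largest solution in $[0,1)$ of $\operatorname{artanh}m=d\operatorname{artanh}(\theta m)$. Then $m>0$ exactly when $\delta>0$. In that case $(1+\delta)m\le\operatorname{artanh}m\le m+m^3/(3-3m^2)$, so that
$$m^2\ge\frac{3\delta}{1+3\delta}. \tag{3}$$

Call $h_v=\operatorname{artanh}\mathbf E_\pi[x_v]$ the *effective field* of $v$. On a rooted tree, the effective field of each node within its own subtree obeys
$$h_u=\phi_u+\sum_{w\text{ child of }u}F(\theta_{uw},h_w). \tag{4}$$
We use two known facts [2], [3].

* On any graph, $h_v$ is the root value of (4) on the tree of self-avoiding walks from $v$. Nodes and edges inherit their fields and couplings. A walk that closes a cycle ends in a leaf with $h=\pm\infty$, whose sign depends only on the graph.
* If $d\max_e|\theta_e|$ is at most a fixed number less than one, then $Z$ can be computed within a factor of 2 in deterministic polynomial time.

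Below the critical temperature, the top of the tree no longer determines $h_v$, but it still confines it. Put $H_0=\infty$ and $H_{r+1}=dF(\theta,H_r)$. Then $\tanh H_r$ decreases to $m$.

**Lemma 1:** *If $v$ has degree at most $d$, the first $r$ levels of its tree determine an interval of half-length at most $H_r$ that contains $h_v$. For $|c|\le\theta$, the image of this interval under $F(c,\cdot)$ has half-length at most $F(\theta,H_r)$.*

*Proof.* For $|c|\le\theta$,
$$\Big|\frac{\partial F(c,h)}{\partial h}\Big|\le\frac{\partial F(\theta,h)}{\partial h}=\frac{\theta(1-\tanh^2h)}{1-\theta^2\tanh^2h}. \tag{5}$$
The right side is even and decreases in $|h|$. Hence an interval of half-length $H$ is mapped to one of half-length at most $F(\theta,H)$. Assign $[-\infty,\infty]$ to the nodes at depth $r$ and apply (4), noting that each node has at most $d$ children. ∎

## 3. Algorithms [C] for Partition Function Estimation

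Both algorithms scan the sites in order, as a Markov mesh does. They carry a population of weighted partial configurations, or *particles*, starting from one empty particle of weight 1.

### C-1. The Pairwise Comparison Method.

At time $t$, the *label* $x\in\{-1,1\}^{E_t}$ of a particle lists its spins at the left ends of the edges in $E_t$. Let $g_t(x)$ be the sum, over the spins of the sites after $t$, of all the factors of (1) that involve those sites. This is defined for every $x\in\{-1,1\}^{E_t}$.

We cannot compute $g_t$, but we can compare its values. Changing $x_e$ from $-1$ to $1$ multiplies $g_t$ by $\exp[2F(\theta_e,h)]$. Here $h$ is the effective field of the right end of $e$ in the model on the sites after $t$, with the other edges of $E_t$ acting as fields. That site has degree at most $d$ in this model.

Fix $r\ge1$, and let $\rho=\theta\tanh H_r$ and $a=2\operatorname{artanh}\rho$. By Lemma 1, we can compute $2F(\theta_e,h)$ to within $a$. Flipping coordinates one at a time gives a number $\ell(x,x')$ with
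$$\Big|\ln\frac{g_t(x')}{g_t(x)}-\ell(x,x')\Big|\le a\operatorname{dist}(x,x'),$$
where dist is Hamming distance. We use the same path in both directions, so that $\ell(x',x)=-\ell(x,x')$.

Let particle $i$ have label $x^i$, weight $w_i$ and unknown value $V_i=w_ig_t(x^i)$. Say that $j$ *beats* $i$ if $w_je^{\ell(x^i,x^j)}\ge w_i$. Every particle beats itself, and of any two particles at least one beats the other. Moreover,
$$j\text{ beats }i\quad\Longrightarrow\quad V_j\ge V_i\,e^{-a\operatorname{dist}(x^i,x^j)}. \tag{6}$$

Given a parameter $K$, step $t$ proceeds as follows, with $\Gamma=(1+\rho)^{|E_t|}$.

1. Replace each particle by its two extensions to site $t$. Multiply their weights by the field factor at $t$ and by the factors of the edges from $t$ to earlier sites.
2. Put each edge of $E_t$ in a set $I$, independently with probability $\rho$. Group the particles according to their labels on $I$.
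3. For each particle $i$, let $B_i$ be the size of its group. Draw uniformly from that group, with replacement, until two draws have beaten $i$. Let $\tau_i+1$ be the number of draws.
4. Independently keep each particle $i$ with probability $p_i=\min\{1,\,K\Gamma\tau_i/(2^{|I|}B_i)\}$, and divide its weight by $p_i$.

The estimate $\hat Z$ is the total weight after step $n$.

**Theorem 1:** *Let $\gamma>0$, choose $r$ so that $\rho\le\theta m+\gamma$, and let $K=\lceil2n/(\xi\varepsilon^2)\rceil$. Then Algorithm [C-1] satisfies (2) in expected time $(1+\theta m+\gamma)^k\,\mathrm{poly}$.*

*Proof.* The sum $X=\sum_iV_i$ starts at $Z$ and ends at $\hat Z$. Operation 1 preserves it, and operations 2–4 preserve its conditional mean.

Let $n_i$ be the number of particles in the group of $i$ that beat $i$, and put $q=n_i/B_i$. Given $I$, we have $\Pr[\tau_i=j]=jq^2(1-q)^{j-1}$. Hence $\mathbf E[1/\tau_i]=q$, which is Haldane's identity [15], and $\mathbf E[\tau_i+1]=2/q$. Also,
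$$\mathbf E\big[2^{|I|}\,\mathbf 1\{x,x'\text{ agree on }I\}\big]=\Gamma\Big(\frac{1-\rho}{1+\rho}\Big)^{\operatorname{dist}(x,x')}=\Gamma e^{-a\operatorname{dist}(x,x')}.$$
By (6), the conditional variance added to $X$ in one step is
$$\sum_iV_i^2\,\mathbf E\Big[\frac1{p_i}-1\Big]\le\sum_iV_i^2\,\frac{\mathbf E[2^{|I|}n_i]}{K\Gamma}=\frac1K\sum_i\sum_{j\text{ beats }i}V_i^2e^{-a\operatorname{dist}(x^i,x^j)}\le\frac{X^2}K.$$
Thus $\mathbf{Var}[\hat Z]/Z^2\le(1+1/K)^n-1\le\xi\varepsilon^2$, and Chebyshev's inequality gives (2).

To bound the cost, consider a group of size $B$. Among any $j$ of its particles, one is beaten by at least $(j+1)/2$ of them. So the $j$-th smallest $n_i$ is at least $j/2$, and $\sum_i1/n_i\le2(1+\ln B)\le2(n+1)$. In expectation, the group therefore needs at most $4(n+1)B$ draws and leaves at most $4(n+1)K\Gamma2^{-|I|}$ survivors. There are at most $2^{|I|}$ groups, so the expected population is $O(nK\Gamma)$ at every step. Each comparison takes polynomial time. ∎

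### C-2. The Two-Temperature Method.

Near the threshold, $m$ is of order $\sqrt\delta$. Algorithm [C-1] pays this amount per edge, because it adds up worst-case errors. We now arrange for the errors to enter through conditional probabilities, where only their squares matter. The sites already scanned are kept at temperature $T$, and the others are heated to just above the critical temperature.

Throughout this subsection, $0<\delta\le1/100$ and $\kappa=10\sqrt\delta\le1$. In particular, $\theta^2\le1/2$. We first bound the effect of heating.

**Lemma 2:** *Consider two copies of (4) on a finite tree in which each node has at most $d$ children. Suppose that they have the same fields and the same infinite leaves. Suppose also that on each edge the two couplings have modulus at most $\theta$ and differ by at most $\delta\theta$. Then the effective fields differ by at most $\kappa$ at every node other than an infinite leaf.*

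*Proof.* Let $c,c'$ be the two couplings of an edge. We show that
$$|F(c,h)-F(c',h')|\le(1-\delta)\theta\kappa \tag{7}$$
whenever $|h-h'|\le\kappa$ or $h=h'=\pm\infty$. Since $d\theta(1-\delta)\le1$, the lemma then follows by induction from the leaves.

We have $|\partial F/\partial c|\le2|\tanh h|$. In the infinite case, the left side of (7) is therefore at most $2\delta\theta$, which suffices.

In the finite case, let $h^*$ be the point between $h$ and $h'$ that is closest to 0, and put $u=|\tanh h^*|$. Extend the segment from $h$ to $h'$ to an interval $J$ of length $\kappa$ whose closest point to 0 is still $h^*$. Move from $h$ to $h^*$, change the coupling there, and continue to $h'$. By (5), $|\partial F/\partial h|\le\theta(1-\frac12\tanh^2h)$. So the left side of (7) is at most
$$\theta\Big[\kappa-\frac12\int_J\tanh^2s\,ds+2\delta u\Big].$$
The integral is at least $\kappa u^2$. It is also at least $\int_{-\kappa/2}^{\kappa/2}\tanh^2s\,ds\ge\kappa^3/16$, because $\tanh s\ge0.9s$ on $[0,1/2]$. Averaging these two bounds, the bracket is at most
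$$\kappa-\frac{\kappa^3}{64}-\frac{\kappa u^2}4+2\delta u\;\le\;\kappa-\frac{\kappa^3}{64}+\frac{4\delta^2}\kappa=\kappa\Big(1-\frac{100\delta}{64}+\frac{4\delta}{100}\Big)\le(1-\delta)\kappa.\qquad∎$$

For $0\le s\le n$, define *model $s$* by multiplying $\theta_e$ by $1-\delta$ on every edge with both ends after $s$. Let $Z_s$ be its partition function, so that $Z_n=Z$.

We place an auxiliary spin $z_e$ in the middle of each edge $e=uv$, $u<v$. With $\alpha=\sqrt\theta$,
$$1+\theta_ex_ux_v=\sum_{z_e=\pm1}\frac{1+\alpha z_ex_u}2\cdot\Big(1+\frac{\theta_e}\alpha z_ex_v\Big).$$
Call the two factors the *left half* and the *right half* of $e$. Splitting the edges of $E_t$ in this way gives, for $t\le s$,
$$Z_s=\sum_{z\in\{-1,1\}^{E_t}}f_t(z)\,g_{t,s}(z).$$
Here $f_t$ sums over the first $t$ sites and includes the left halves, while $g_{t,s}$ sums over the other sites and includes the right halves. The function $f_t$ does not depend on $s$. Let $P_{t,s}=f_tg_{t,s}/Z_s$, which is the law of $z$ in model $s$.

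**Lemma 3:** *For all $t\le s$,*
$$\sum_z\frac{P_{t,s}(z)^2}{P_{t,t}(z)}\le e^{400\,\theta\delta k}.$$

*Proof.* Reveal the spins $z_e$, $e\in E_t$, one at a time. Given the earlier ones, $z_e$ is a site of a model on a modified graph. The edge $e$ is subdivided, the revealed edges are replaced by fields, and the unrevealed edges are intact. The fields are the same in models $s$ and $t$, since neither model weakens $E_t$.

In the tree of self-avoiding walks from $z_e$, the root has two children, attached by couplings of modulus at most $\alpha$. Any other occurrence of a half of $e$ leads to an infinite leaf. Such a leaf contributes equally in both models and can be absorbed into a field. Lemma 2 thus applies to the subtrees of both children. Since $F(c,\cdot)$ is $|c|$-Lipschitz, the effective fields $h,h'$ of $z_e$ in models $s,t$ differ by at most $2\alpha\kappa$.

The corresponding conditional laws $p,p'$ satisfy
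$$\sum_{z_e}\frac{p(z_e)^2}{p'(z_e)}=\frac{\cosh(2h-h')\cosh h'}{\cosh^2h}\le e^{(h-h')^2}\le e^{400\,\theta\delta},$$
because $(\ln\cosh)''\le1$. Write $P_{t,s}^2/P_{t,t}$ as a product of such terms, and sum out the spins from last to first. ∎

The function $g_{t,t}(z)$ is a partition function with couplings of modulus at most $(1-\delta)\theta$, and $d(1-\delta)\theta=1-\delta^2<1$. We can therefore compute, in deterministic polynomial time, a function $\psi_t(z)$ within a factor of 2 of it.

A particle at time $t$ now has a label $z\in\{-1,1\}^{E_t}$. The population passes from time $t$ to time $t+1$ as follows.

1. Let $W_t=\sum_iw_i\psi_t(z^i)$. Draw $K$ particles independently, choosing $i$ with probability $w_i\psi_t(z^i)/W_t$. Give a drawn particle with label $z$ the weight $W_t/(K\psi_t(z))$.
2. Extend each drawn particle in all ways by $x_{t+1}$ and by the auxiliary spins of the edges starting at $t+1$. Multiply its weight by the field factor and by all the half-edge factors at site $t+1$.

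The estimate $\hat Z$ is the total weight at time $n$.

**Theorem 2:** *Let $0<\delta\le1/100$ and $K=\lceil8n^2e^{400\theta\delta k}/(\xi\varepsilon^2)\rceil$. Then Algorithm [C-2] satisfies (2) in time $e^{140\,\theta m^2k}\,\mathrm{poly}$.*

*Proof.* By induction, the expected total weight of the particles with label $z$ at time $t$ is $f_t(z)$. For $t\le s$, let $X_{t,s}=\sum_iw_ig_{t,s}(z^i)$, evaluated at time $t$ before drawing. For fixed $s$, this is a martingale in $t$ that starts at $Z_s$. Its next increment has conditional variance at most
$$\frac{W_t}K\sum_iw_i\frac{g_{t,s}(z^i)^2}{\psi_t(z^i)}.$$
Let $\sigma$ be the first $t$ with $|X_{t,t}/Z_t-1|>\varepsilon$, or $\infty$ if there is none. On the event $\sigma>t$, we have $W_t\le2X_{t,t}\le4Z_t$. For $t<s$, Lemma 3 now gives
$$\mathbf E\big[\mathbf 1\{\sigma>t\}(X_{t+1,s}-X_{t,s})^2\big]\le\frac{8Z_t}K\sum_z\frac{f_t(z)g_{t,s}(z)^2}{g_{t,t}(z)}\le\frac{8Z_s^2}K\,e^{400\theta\delta k}\le\frac{\xi\varepsilon^2Z_s^2}{n^2}.$$
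Chebyshev's inequality for the martingale stopped at $\sigma$ yields $\Pr[\sigma=s]\le\xi/n$ for $1\le s\le n$. Hence $\Pr[\sigma\le n]\le\xi$. Since $\hat Z=X_{n,n}$, this proves (2).

The time is $K\cdot\mathrm{poly}$, and (3) gives $400\delta\le140m^2$. ∎

## 4. A Lower Bound for All Algorithms

In this section, $\delta>0$. The *randomized Strong Exponential Time Hypothesis* (SETH), after [16], is the following statement. For every $c<1$ there is an $s$ such that no bounded-error randomized algorithm decides satisfiability of $s$-CNF formulas on $v$ variables in time $O(2^{cv})$.

The reduction rests on a simple picture. Two ordered clusters joined by one edge behave like two spins with coupling $\theta m^2$. With suitable coding, $b$ such edges can carry almost $(1+\theta m^2)^b$ different messages.

### A. Ordered clusters with very small error.

A *$(q,\eta)$-gadget* is a model (1) with zero fields, all couplings equal to $\theta$, and $q$ distinct *terminal* sites of degree at most $d$. The law of its terminal spins must have the form
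$$P(x)=(1+e(x))\cdot\frac12\sum_{s=\pm1}\prod_{i=1}^q\frac{1+s\mu_ix_i}2,\qquad|e(x)|\le\eta. \tag{8}$$
We call $s$ the *phase* and the numbers $\mu_i\in(0,1)$ the *magnetizations*. By symmetry, $e(-x)=e(x)$.

We use the following result of Sly and Sun [5]: *for every $q$ and every $\eta>0$, there is a $(q,\eta)$-gadget with all $\mu_i=m$.* Their gadget is bipartite and antiferromagnetic. Reversing the spins on one side gives the form stated here.

A fixed error $\eta$ is too large for us, since we shall use polynomially many gadgets, each of negligible size. We therefore amplify.

**Lemma 4:** *Fix $0<\gamma<\min\{m,1-m\}$. For every $t\ge2$, one can construct a gadget with at least $t$ terminals, error at most $2^{-t}$, magnetizations in $[m-\gamma,m+\gamma]$, and $\exp(O(\ln^2t))$ sites.*

*Proof.* Put
$$\lambda=\frac{1-\theta(m-\gamma)^2}{1+\theta(m-\gamma)^2},\qquad L=\frac{1+m+\gamma}{1-m-\gamma}. \tag{9}$$
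Start from an $(a+1,\eta)$-gadget with $a\ge2$ and magnetizations in the stated range. Let $\zeta=L\lambda^{a/2}$ and $u=\eta+\zeta$, and assume that $260a^2u\le1/2$.

Place a copy of the gadget at each vertex of the complete bipartite graph $K_{a,a}$. For each edge of $K_{a,a}$, join unused terminals of the two copies by an edge of coupling $\theta$. Copy $j$ keeps one free terminal $y_j$, whose magnetization we denote by $\nu_j$. These $2a$ sites are the terminals of the new gadget.

To find their law, insert (8) for each copy and expand the product of the factors $1+e$. A term of the expansion is specified by:

* a majority phase $\sigma$;
* the set $S$ of copies with phase $-\sigma$, where $|S|\le a$ and ties are shared equally between the two values of $\sigma$;
* the set $S'$ of copies that contribute the factor $e$.

Let $w_\sigma(y;S,S')$ be this term, summed over the joined terminals. When $S'=\emptyset$, a joining edge between terminals of magnetizations $\mu,\mu'$ in phases $s,s'$ contributes $1+\theta\mu\mu'ss'$. In particular, $w_\sigma(y;\emptyset,\emptyset)$ is a constant, independent of $\sigma$, times $\prod_j(1+\sigma\nu_jy_j)$.

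At least $a|S|/2$ edges of $K_{a,a}$ leave $S$. Therefore
$$\frac{|w_\sigma(y;S,S')|}{w_\sigma(y;\emptyset,\emptyset)}\le\eta^{|S'|}L^{|S|}\lambda^{a|S|/2}=\eta^{|S'|}\zeta^{|S|}.$$
Consider the two terms with $|S|+|S'|=1$ that involve copy $j$. Their ratios to the leading term depend only on $\sigma y_j$. Call the sum of these two ratios $r_j(\sigma y_j)$, so that $|r_j|\le u$.

The ratios with $|S|+|S'|\ge2$ have total modulus at most $e^{2au}-1-2au\le4a^2u^2$. The same bound holds for $|\prod_j(1+r_j)-1-\sum_jr_j|$. Since $\prod_j(1+r_j)\ge1/2$, the law of $y$ is proportional, within relative error $16a^2u^2$, to
$$\sum_{\sigma=\pm1}\prod_j(1+\sigma\nu_jy_j)\big(1+r_j(\sigma y_j)\big).$$
The $j$-th factor is a constant times $1+\sigma\nu_j'y_j$, where $|\nu_j'-\nu_j|\le\operatorname{artanh}u\le2u$. After normalization, we obtain an $(a'+1,\eta')$-gadget with $a'=2a-1$ and $\eta'=64a^2u^2$.

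Now iterate. If $a^2\ge\lambda^{-1/2}$, then $u'=\eta'+L\lambda^{a'/2}\le65a^2u^2$. The quantity $\omega=260a^2u$ therefore satisfies $\omega'\le\omega^2$. Begin with a Sly–Sun gadget, choosing first $a$ large and then $\eta$ small, so that $\omega\le\gamma/2$. The total drift of the magnetizations is at most $\sum2u\le\sum\omega\le\gamma$, so all the assumptions persist.

After $j$ iterations there are at least $2^j$ terminals, the error is at most $2^{-2^j}$, and the size is $2^{O(j^2)}$. Take $j=\lceil\log_2t\rceil$. ∎

### B. Carrying an assignment across the cuts.

**Theorem 3:** *Under SETH, $D\ge\ln(1+\theta m^2)$. This holds even for models with zero fields and all couplings equal to $\pm\theta$.*

*Proof.* Suppose that (2) can be achieved in expected time $2^{ck}\,\mathrm{poly}$, with $0\le c<\log_2(1+\theta m^2)$. Choose $\gamma$ as in Lemma 4, and a rate $R$, such that
$$c<R<\log_2\big(1+\theta(m-\gamma)^2\big)=\log_2\frac2{1+\lambda},$$
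with $\lambda$ given by (9). Fix $s$, and take an $s$-CNF formula on $v$ variables, with $v$ large and no repeated clause. We build a model of polynomial size and width $(1/R+o(1))v$ whose partition function decides satisfiability.

*Step 1: The code.* Let $b=\lceil C\ln v\rceil$ and $l=\lfloor Rb\rfloor$, for a constant $C$. Split the variables into $\lceil v/l\rceil$ blocks of size $l$, padding the last. Let $Q=O(v^{s+1})$ be the number of pairs consisting of a clause and a block.

We use random coding with expurgation [17]. Draw $2^{l+1}$ independent uniform words from $\{-1,1\}^b$. Two independent words satisfy $\mathbf E[\lambda^{\operatorname{dist}}]=((1+\lambda)/2)^b$. For each word, sum $\lambda^{\operatorname{dist}}$ over the other words and their negatives. Take an outcome in which the average of these sums is at most its expectation. Keep the better half of the words, and add their negatives. The resulting list $\mathcal W$ satisfies
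$$\sum_{y\in\mathcal W\setminus\{x\}}\lambda^{\operatorname{dist}(x,y)}\le2^{l+4}\Big(\frac{1+\lambda}2\Big)^b\le\frac1{40Q}\qquad(x\in\mathcal W), \tag{10}$$
provided that $C$ is large. In particular, its words are distinct. By Markov's inequality, random trials find a list with these sums at most $1/(40Q)$ in expected polynomial time, after enlarging $C$. We identify the $2^l$ pairs $\{x,-x\}$ with the assignments to a block.

*Step 2: Logical spins and gates.* Let $p=\lceil\ln^2v\rceil$. Apply Lemma 4 with $t$ a sufficiently large constant multiple of $p$. The gadget has $v^{o(1)}$ sites and error $v^{-\omega(1)}$.

We use polynomially many copies, joined by *links*. A link is an edge of coupling $\pm\theta$ between two terminals, and no terminal is used twice. The graph is thus simple, with degrees at most $\Delta$. Regard the phases of the copies as *logical spins*. By (8), up to a constant and a factor $1+o(1)$, $Z$ is the partition function of the logical spins, in which each link contributes $1\pm\theta\mu\mu'ss'$.

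A bundle of $p$ links imposes equality or inequality on two logical spins. A violation multiplies the weight by at most $\lambda^p$.

We can also impose "not all equal" (NAE) on three spins. Attach a fresh spin to each by an equality bundle. Then join terminals $1,\dots,p$ of each fresh spin to terminals $p+1,\dots,2p$ of the next one, cyclically, by negative links. The three sides of this triangle have exactly the same strength. Hence all satisfying assignments have the same weight, and a violation again costs a factor of at most $\lambda^p$.

Given a reference spin $o$, read a spin as false if it equals $o$, and as true otherwise. The constraints $\mathrm{NAE}(x,z,o)$, $\mathrm{NAE}(y,z,o)$ and $\mathrm{NAE}(x,y,z)$ hold exactly when $z=\mathrm{NAND}(x,y)$. We thus have NAND gates and copy gates. Each gate creates $O(1)$ spins. For every value of the earlier spins, exactly one assignment to the new ones satisfies the constraints of the gate. By copying values as needed, we keep each spin in $O(1)$ constraints.

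*Step 3: The network.* Begin with a word of $b$ free logical spins for each block, and two free *flag* spins. The flag is true when these two spins differ. Then add $v^2$ *rounds*. A round consists of $Q$ *stations*: for each clause in turn, one station for each block.

A station creates a new word $y$ of $b$ logical spins. It joins $y$, coordinate by coordinate, to the previous word $x$ of the same block, using single positive links. It then runs a circuit, with reference spin $y_1$, that does the following.

* It outputs a new pair of flag spins. The new flag is true if the assignment encoded by $y$ satisfies the clause. It is also true if the old flag is true and this is not the first station of the clause. Otherwise it is false.
* It tests that $y\in\mathcal W$. At the last station of a clause, it also tests that the new flag is true. One more constraint requires these tests to pass.

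By comparing $y$ with the words of $\mathcal W$ in turn, the circuit uses polynomially many gates and holds only $O(b)$ values at a time.

Order the gadgets as they are created, keeping the sites of each gadget together. A cut then meets at most $b\lceil v/l\rceil+b$ word links, $O(bp)$ other links, and the internal edges of one gadget. Hence $k\le(1/R+o(1))v$.

Normalize every satisfied constraint and every agreeing word link to have weight 1. Let $Z^*$ be the resulting partition function of the logical spins. Then $Z=(1+o(1))C_0Z^*$. The constant $C_0$ depends on the partition function and the magnetizations of one gadget. Exhaustive summation through the recursion of Lemma 4 computes it to sufficient precision in time $2^{o(v)}$.

*Step 4: The gap.* If the formula is satisfiable, then $Z^*\ge1$. Suppose that it is not.

Call a station *legal* if its word and flags obey the rules in Step 3, including the tests. Sum out its internal spins. With $G$ gates, the assignments that violate some gate have total weight at most $(1+O(\lambda^p))^G-1$. So, for some $\tau=v^{-\omega(1)}$, a legal station has weight at most $1+\tau$, and an illegal one has weight at most $\tau$. Its word links contribute a further factor of at most $\lambda^{\operatorname{dist}(x,y)}$.

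Count one *fault* for each illegal station, and one for each station with $y\ne x$. A round without faults would exhibit a satisfying assignment. Thus every configuration has at least $v^2$ faults, and $Z^*\le2^{-v^2}Z^{**}$, where $Z^{**}$ is obtained by doubling the weight for each fault.

In $Z^{**}$, sum out the flags from last to first. Each station contributes at most $\chi(y)$, where $\chi=1+8\tau$ on $\mathcal W$ and $\chi=8\tau$ elsewhere. The blocks then decouple, and each has the transfer matrix
$$U(x,y)=\lambda^{\operatorname{dist}(x,y)}\,2^{\mathbf 1\{x\ne y\}}\,\chi(y).$$
Let $\Phi=1$ on $\mathcal W$ and $\Phi=2^{b+2}$ elsewhere. Since $2^b$ is polynomial in $v$, (10) gives, for $x\in\mathcal W$,
$$(U\Phi)(x)\le\Big(1+\frac1{20Q}\Big)(1+8\tau)+2^{2b+6}\tau\le1+\frac1{10Q}.$$
For $x\notin\mathcal W$, we have $(U\Phi)(x)\le2^{b+2}=\Phi(x)$, because $\chi\Phi\le2$ everywhere. Hence $U\Phi\le(1+\frac1{10Q})\Phi$.

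There are $Qv^2$ stations, and the initial words and flag contribute $2^{O(v)}$. Therefore
$$Z^*\le2^{-v^2}\,e^{v^2/10}\,2^{O(v)}=o(1).$$
An estimate of $Z$ with $\varepsilon=\xi=1/10$ thus decides the formula. We abort the estimator if it exceeds ten times its expected time bound. The total time is $2^{(c/R+o(1))v}$, and $c/R<1$ does not depend on $s$. This contradicts SETH. ∎

## 5. Comparison of the Bounds

### A. Graphs of bounded degree.

The results of Sections 3 and 4 combine as follows.

**Theorem 4:** *For every $\Delta\ge3$ and every rational $\theta\in(0,1)$,*
$$D\le\min\{\ln(1+\theta m),\ 140\,\theta m^2\}.$$
*Under SETH, also $D\ge\ln(1+\theta m^2)\ge(\ln2)\,\theta m^2$.*

*Proof.* Theorem 1 gives $D\le\ln(1+\theta m)$. This settles the case $\delta\le0$, where $m=0$. For $0<\delta\le1/100$, Theorem 2 gives the second upper bound. For $\delta>1/100$, (3) gives $m\ge1/6$, so that $\ln(1+\theta m)\le6\theta m^2$. The lower bound is Theorem 3. ∎

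Expanding the equation for $m$ gives $m^2=3\delta/(1-\theta^2)+O(\delta^2)$ as $\delta\downarrow0$. Under SETH, and for fixed $\Delta$, the coefficient is therefore of exact order $T_c-T$ just below the temperature $T_c$ defined by $d\tanh(1/T_c)=1$.

By concavity, $\ln(1+\theta m)\le m^{-1}\ln(1+\theta m^2)$. The two bounds thus approach each other quickly as the temperature falls. Table I lists them, using $m^2=(2\theta-1)/\theta^2$ for $\Delta=3$ and $m^2=(3\theta-1)/(\theta^2(3-\theta))$ for $\Delta=4$.

**Table I:** The bounds $1+\theta m^2$ and $1+\theta m$ on the optimal base $e^D$, rounded. The transfer matrix has base 2.

| $\theta$ | $\Delta=3$ | $\Delta=4$ |
|---|---|---|
| 0.50 | 1 | 1.400 – 1.447 |
| 0.60 | 1.333 – 1.447 | 1.556 – 1.577 |
| 0.75 | 1.667 – 1.707 | 1.741 – 1.745 |
| 0.90 | 1.889 – 1.894 | 1.899 – 1.900 |

### B. Images.

The raster scan of an $M\times N$ image has width at most $N+1$ with four neighbors, and at most $3N$ with eight. Theorems 1 and 2 therefore apply to the likelihood of every binary image with such pair interactions, for every pixelwise noisy observation.

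For example, take four neighbors and $\theta\le\sqrt2-1$, which is the coupling strength of the model GRF2 of [1] at its unit temperature. For any signs of the couplings and any observation, the cost is $1.31^N\,\mathrm{poly}$. The transfer matrix costs $2^N$, and Algorithms [A] have a cost exponential in $MN$.

Theorem 3 does not show that this rate is optimal for the lattice, because its gadgets are not subgraphs of the lattice.

## 6. Conclusions

For binary pairwise GRFs of bounded degree, and under SETH, the complexity coefficient of likelihood estimation is within an absolute constant factor of $\theta m^2$. The passage from easy to hard estimation is therefore continuous, and its rate is governed by the square of the spontaneous magnetization on the tree.

Two questions remain open. The first is the exact value of $D$, which we conjecture to be $\ln(1+\theta m^2)$. The second is the corresponding coefficient for the square lattice alone.
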